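# A Short Proof of the Optimal Rate of Riemannian Search for Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li (2021a) showed that inexact Riemannian gradient ascent with shift-and-invert preconditioning and a fixed step-size finds a leading eigenvector of a symmetric pair $(A,B)$, $B\succ0$, with complexity $O(\sqrt{\kappa_B\frac{\lambda_1}{\lambda_1-\lambda_{p+1}}}\log\frac1\epsilon)$. Here $p$ is the multiplicity of the largest eigenvalue $\lambda_1$, and $\kappa_B$ is the condition number of $B$. We give a short, self-contained proof. The tangent projection, including its action on the solver error, only changes a scalar shift, and a crude bound on this scalar suffices. Convergence then follows from two triangle inequalities. The proof allows larger step-sizes, depends more mildly on the initial point, and also covers the version of the method recommended for implementation.

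**Keywords:** Eigenvector Computation, Generalized Eigenvalue Problem, Riemannian Optimization, Shift-and-invert Preconditioning, Inexact Power Iteration

## 1. Introduction

A leading eigenvector can be computed by projection methods, such as power iteration, or by search methods, which climb the Rayleigh quotient and leave the step-size to the user. Xu and Li (2021a) proved that a search method can match the square-root dependence on the eigengap of the best projection methods. Given a shift $\sigma$ slightly above $\lambda_1$, they apply Riemannian gradient ascent to

$$\max_{y^\top(\sigma B-A)y=1}\ \tfrac12\,y^\top By, \tag{1}$$

and approximate each gradient by warm-started accelerated gradient descent (AGD). Their main result is their Theorem 2 for $B=I$ and their Theorem 7 for general $B$. It states that $O(\log\frac1\epsilon)$ steps of fixed size suffice, at the total cost quoted in the abstract.

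Their proof follows the potential $-2\log\cos\theta$, where $\theta$ is the angle to the leading eigenspace. It weighs a first-order gain against the solver error and a second-order loss from normalization. This takes a growth inequality for the objective, a bound on the gradient, an eigenbasis computation for the warm start, and logarithmic inequalities to solve a nonlinear recurrence. The estimates are then derived again for general $B$ through matrix square roots.

Our starting point is that an inexact Riemannian step points along $(K+\gamma I)y+e$. Here $K$ is the scaled shift-and-inverted matrix, $e$ is the *unprojected* solver error, and $\gamma$ is a scalar that holds all of the geometry. Suppose that, both along the leading eigenspace and orthogonally to it, $e$ is at most a tenth of $y$. Then the length of the first component of $y$ is multiplied by at least $\gamma+0.9$, and that of the second by at most $\gamma+0.7$. So $\tan\theta$ contracts. The objective value, the gradient norm and the normalizing factor are never estimated. The condition on $e$ takes one line to verify when $B=I$, and a few lines in general.

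Section 2 reviews earlier work and Section 3 recalls the update. Sections 4 and 5 prove the standard and generalized theorems, and Section 6 concludes. The Appendix proves the classical AGD bound, so that no outside convergence result is needed.

## 2. Related Work

**Shift-and-invert preconditioning** Garber et al. (2016) analyzed the inexact shift-and-inverted power method. We take two ideas from them: measuring the tangent in the norm of the shifted matrix, and viewing the warm start as the best multiple of the current iterate. Xu and Li (2021a) use the second as well. Wang et al. (2018) and Ge et al. (2016) gave related analyses of warm-started power methods, the latter for matrix pairs. These works do not treat fixed-step Riemannian search. Xu (2018) did, with extra logarithmic factors. The proof of Xu and Li (2021a) is the only earlier one we know of the full theorem.

**Riemannian algorithms** Ding et al. (2020) and Xu and Li (2021b) obtained tight unaccelerated rates for exact gradients. That an exact step is a shifted power step is known; see Xu and Li (2021b) and Lu et al. (2026, Fact A.3). Alimisis and Vandereycken (2022) and Wang et al. (2026) argue instead from convexity-like properties of the Rayleigh quotient.

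**Other algorithms** Bounding the numerator and denominator of a tangent separately is the technique of the noisy power method (Hardt and Price, 2014). Our Lemma 3 ends with a one-vector form of that computation. Preconditioned gradient eigensolvers have also long been studied as perturbed inverse iterations. Alimisis et al. (2024) review and extend that theory, which restricts the initial point.

Our contribution is the reduction of the theorem of Xu and Li to this elementary computation. We apply the shift identity to the inexact gradient itself, letting the shift depend on the error. For $B=I$ we also use that the solver preserves eigenspaces. This removes the warm-start estimate and the angle-dependent tolerance, which appear even in the power-method analyses above.

## 3. Riemannian Geometry and Optimization

Let $M=\sigma B-A\succ0$. Throughout, inner products, norms and orthogonality without a subscript refer to $M$:

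$$\langle u,v\rangle=u^\top Mv,\qquad \|u\|^2=\langle u,u\rangle,\qquad\text{while}\quad \|u\|_B^2=u^\top Bu.$$

The feasible set of Problem (1) is the sphere $\|y\|=1$. The Riemannian gradient at $y$ is $g-\langle y,g\rangle y$ with $g=M^{-1}By$, and the retraction is normalization (Absil et al., 2008). If $g$ is replaced by any vector $\hat g$, a step of size $\alpha$ normalizes

$$y+\alpha\big(\hat g-\langle y,\hat g\rangle y\big)=\alpha\Big(\hat g+\big(\tfrac1\alpha-\langle y,\hat g\rangle\big)y\Big). \tag{2}$$

This identity is all the geometry we use.

## 4. Standard Eigenvector Computation

We set up the algorithm and the potential for general $B$, so that Section 5 can reuse them.

### 4.1 Algorithm

Let $A$ and $B\succ0$ be real symmetric $n\times n$ matrices. Let $Av_i=\lambda_iBv_i$, with the $v_i$ being $B$-orthonormal and

$$\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n\ge0.$$

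Put $\Delta_p=\lambda_1-\lambda_{p+1}$, $V_p=(v_1,\dots,v_p)$ and $\mathcal V=\operatorname{span}(V_p)$. As in the theorems of Xu and Li, we are given a shift

$$\sigma=\lambda_1+\omega,\qquad \omega=c\Delta_p,\qquad c\in[\tfrac14,\tfrac32].$$

Since $\omega B\preceq M\preceq\sigma B$, the eigenvalues of $M$ lie between $\ell=\omega\lambda_{\min}(B)$ and $L=\sigma\lambda_{\max}(B)$, and

$$\kappa:=\frac L\ell=\kappa_B\Big(1+\frac{\lambda_1}{c\Delta_p}\Big)\le5\kappa_B\frac{\lambda_1}{\Delta_p}. \tag{3}$$

With $q=\kappa^{-1/2}$, AGD for $\min_u\frac12u^\top Mu-b^\top u$ is the iteration (Nesterov, 2004)

$$u_{-1}=u_0,\qquad w_j=u_j+\tfrac{1-q}{1+q}(u_j-u_{j-1}),\qquad u_{j+1}=w_j-\tfrac1L(Mw_j-b).$$

**Algorithm 1** (Algorithms 2 and 5 of Xu and Li, 2021a)

> **Input:** $A$, $B$, shift $\sigma$, step-size $\alpha$, counts $k$ and $T$, and $y_0$ with $\|y_0\|=1$.
>
> **For** $t=0,\dots,T-1$:
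> 1. Run $k$ iterations of AGD with $b=By_t$ and $u_0=\|y_t\|_B^2\,y_t$, and set $\hat g_t=u_k$.
> 2. Normalize $y_t+\alpha(\hat g_t-\langle y_t,\hat g_t\rangle y_t)$ in $\|\cdot\|$ to get $y_{t+1}$.
>
> **Output:** $y_T/\|y_T\|_B$.

The complexity, counted in matrix-vector products with $A$ and $B$, is $O(kT)$.

### 4.2 Analysis

Let $K=\omega M^{-1}B$. It is self-adjoint, because $\langle u,Kv\rangle=\omega u^\top Bv$, and $Kv_i=\frac{\omega}{\sigma-\lambda_i}v_i$. Since $\frac{\omega}{\sigma-\lambda_{p+1}}=\frac c{1+c}\le\frac35$,

$$K=I\ \text{ on }\mathcal V,\qquad 0\preceq K\preceq\tfrac35I\ \text{ on }\mathcal V^\perp=\operatorname{span}(v_{p+1},\dots,v_n). \tag{4}$$

#### 4.2.1 Potential Functions

Split each vector as $u=u'+u''$ with $u'\in\mathcal V$ and $u''\in\mathcal V^\perp$. Define $\theta_t\in[0,\frac\pi2]$ by $\cos\theta_t=\|y_t'\|$ and $\sin\theta_t=\|y_t''\|$, and let

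$$\varphi_t=-2\log\cos\theta_t=\log(1+\tan^2\theta_t).$$

This is the potential of Xu and Li, who write it as $-2\log\|V_p^\top B^{1/2}C^{1/2}B^{1/2}y_t\|_2$ with $C=B^{-1/2}MB^{-1/2}$. Indeed, $CB^{1/2}V_p=\omega B^{1/2}V_p$, so the vector inside their norm is $(V_p/\sqrt\omega)^\top My_t$. Its entries are the coordinates of $y_t'$ in an orthonormal basis of $\mathcal V$.

We assume $\varphi_0<\infty$, as they implicitly do, and take $0<\epsilon<1$.

#### 4.2.2 Main Results

**Theorem 1** (Theorem 2 of Xu and Li, 2021a, with explicit constants) *Let $B=I$. Run Algorithm 1 with any fixed step-size $\alpha=s\omega$, $0<s\le1$, and with $k=\lceil6\sqrt\kappa\,\rceil$. Then $\varphi_T<\epsilon$ after*

$$T=\Big\lceil\frac5s\Big(\varphi_0+\log\frac1\epsilon\Big)\Big\rceil=O\Big(\log\frac1\epsilon\Big) \tag{5}$$

*steps, and the complexity is $O(\sqrt{\lambda_1/\Delta_p}\,\log\frac1\epsilon)$.*

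**Remark** As in the original, $O(\cdot)$ treats $s$ and $\varphi_0$ as constants. The original step-size condition forces $s<\frac1{50}$, so all of those step-sizes are covered. The original proof gives $T$ of order $\frac1s(1+\varphi_0)\log\frac{\varphi_0}\epsilon$, with a further factor $1+\varphi_0$ in the cost of each step. Here $\varphi_0$ enters once, additively.

We use two lemmas. The first is the classical guarantee for AGD, proved in the Appendix.

**Lemma 2** *There is a polynomial $P$ such that $u_k-M^{-1}b=P(M)(u_0-M^{-1}b)$ and $|P|\le\delta:=\sqrt2\exp(-\frac{k}{2\sqrt\kappa})$ on $[\ell,L]$. In particular, $\|P(M)\|\le\delta$.*

Fix $t$ and write $y=y_t$. Let $e=\omega\hat g_t-Ky$ be the scaled solver error. The warm start satisfies $\omega u_0=\rho y$ with $\rho=\langle y,Ky\rangle\in[0,1]$, so Lemma 2 gives

$$e=P(M)(\rho I-K)\,y. \tag{6}$$

The second lemma analyzes one step and holds for every $B$.

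**Lemma 3** *Let $\alpha=s\omega$ with $0<s\le1$, and let $y'\ne0$. If*

$$\|e'\|\le\tfrac1{10}\|y'\|\qquad\text{and}\qquad\|e''\|\le\tfrac1{10}\|y''\|, \tag{7}$$

*then $\tan\theta_{t+1}\le(1-\frac s{10})\tan\theta_t$.*

**Proof** By (2), $y_{t+1}$ is the normalization of

$$z=(K+\gamma I)y+e,\qquad\gamma=\tfrac1s-\rho-\langle y,e\rangle.$$

Condition (7) gives $\|e\|\le\frac1{10}$, so

$$-\tfrac1{10}\le\gamma\le\tfrac1s+\tfrac1{10}. \tag{8}$$

By (4), $K+\gamma I$ equals $(\gamma+1)I$ on $\mathcal V$ and has norm at most $\gamma+\frac35$ on $\mathcal V^\perp$. The triangle inequality gives

$$\|z'\|\ge(\gamma+\tfrac9{10})\|y'\|>0,\qquad\|z''\|\le(\gamma+\tfrac7{10})\|y''\|.$$

The ratio of the two factors is $1-\frac2{10\gamma+9}\le1-\frac s{10}$, since $10\gamma+9\le\frac{20}s$. ∎

**Proof of Theorem 1** We have $\delta\le\sqrt2\exp(-3)<\frac1{10}$. Since $B=I$, both $P(M)$ and $\rho I-K$ preserve $\mathcal V$ and $\mathcal V^\perp$. Their norms are at most $\frac1{10}$ and $1$, so (6) implies (7). Lemma 3 therefore applies at every step, and

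$$\varphi_T\le\tan^2\theta_T\le(1-\tfrac s{10})^{2T}\tan^2\theta_0<\exp(\varphi_0-\tfrac{sT}5)\le\epsilon. \tag{9}$$

By (3), $kT=O(\sqrt{\lambda_1/\Delta_p}\,\log\frac1\epsilon)$. ∎

## 5. Generalized Eigenvector Computation

For general $B$, the matrix $P(M)$ may mix $\mathcal V$ and $\mathcal V^\perp$. Only the verification of (7) changes.

### 5.1 Analysis

**Theorem 4** (Theorem 7 of Xu and Li, 2021a, with explicit constants) *Let $B\succ0$. Run Algorithm 1 with any fixed step-size $\alpha=s\omega$, $0<s\le1$, and with $k=\lceil(6+\varphi_0)\sqrt\kappa\,\rceil$. Then $\varphi_T<\epsilon$ for the $T=O(\log\frac1\epsilon)$ given in (5), and the complexity is $O(\sqrt{\kappa_B\lambda_1/\Delta_p}\,\log\frac1\epsilon)$.*

**Proof** Now $\delta\le\frac1{10}\cos\theta_0$. Suppose inductively that $\theta_t\le\theta_0$, so that $\delta\le\frac1{10}\|y'\|$. Since $\rho y$ is the multiple of $y$ nearest to $Ky$, (6) and (4) give

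$$\|e\|\le\delta\|\rho y-Ky\|\le\delta\|y-Ky\|\le\delta\|y''\|\le\tfrac1{10}\|y'\|\,\|y''\|. \tag{10}$$

This implies (7), because $\|y'\|,\|y''\|\le1$. Lemma 3 gives the contraction, and with it $\theta_{t+1}\le\theta_0$. Hence (9) holds, and (3) bounds $kT$. ∎

**Remark** Any upper bound on $\varphi_0$ can replace it in $k$ and $T$. The proof works for every solver that reduces the error norm by the factor $\frac1{10}\cos\theta_0$. The assumption $\lambda_n\ge0$ is used only for $L$ and (3). Without it, take $L=(\sigma-\lambda_n)\lambda_{\max}(B)$ and replace $\lambda_1$ by $\lambda_1-\lambda_n$ in the complexity. This covers canonical correlation analysis, where $\lambda_n=-\lambda_1$.

### 5.2 The Version for Implementation

The proof of the main theorem is complete, and we record one by-product. For practical use, Xu and Li (2021a, Algorithms 1 and 4) prefer to keep $\|x_t\|_B=1$. They compute $\hat g$ by AGD with $b=Bx_t$ and $u_0=x_t/\|x_t\|^2$, and then $B$-normalize $x_t+\alpha(\hat g-(x_t^\top B\hat g)x_t)$. Their footnote 3 reports that a direct analysis of this version loses a factor $\log\frac{\lambda_1}{\Delta_p}$. In our argument the two versions differ only in $\gamma$.

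**Corollary 5** *Theorems 1 and 4 hold for this version, with $y_t=x_t/\|x_t\|$. For $B=I$, Theorem 1 also holds for it with $\theta_t$ and $\varphi_t$ defined by the Euclidean angle between $x_t$ and $\mathcal V$.*

**Proof** AGD is linear in $(b,u_0)$. So $x_{t+1}$ is again a normalization of $(K+\gamma I)y+e$, with $e$ as in (6), but now

$$\gamma=\frac1s-\frac{y^\top BKy}{\|y\|_B^2}-\frac{y^\top Be}{\|y\|_B^2}.$$

The first quotient in $y$ lies in $[0,1]$, because $K$ is also $B$-self-adjoint. Thus (8), and everything after it, holds once $\|e\|_B\le\frac1{10}\|y\|_B$.

In the setting of Theorem 1, $P(M)$ and $K$ are symmetric, so (4) and (7) hold in the Euclidean norm too. This gives the required bound, and the rest of the proof runs in either norm.

In the setting of Theorem 4, note that $\sqrt\omega\|u\|_B\le\|u\|$, with equality on $\mathcal V$. By (10),

$$\sqrt\omega\,\|e\|_B\le\|e\|\le\tfrac1{10}\|y'\|=\tfrac{\sqrt\omega}{10}\|y'\|_B\le\tfrac{\sqrt\omega}{10}\|y\|_B.\qquad∎$$

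## 6. Conclusion

The optimal rate of shift-and-invert Riemannian search follows from one identity and a comparison of two lengths. The tangent projection affects only a scalar shift, so one lemma serves both eigenvalue problems and both versions of the algorithm. Since that lemma concerns a single step, the bounds also hold for arbitrary step-sizes $\alpha_t\in[s\omega,\omega]$, such as Barzilai-Borwein steps clipped to this interval. The argument does not cover unclipped Barzilai-Borwein steps.

## Appendix

### Proof of Lemma 2

We specialize the argument of Nesterov (2004, Section 2.2) to a scalar quadratic. The errors $u_j-M^{-1}b$ obey the AGD recursion with $b=0$. Hence $P$ exists, and for $h\in[q^2,1]$ we have $P(Lh)=x_k$, where

$$x_{-1}=x_0=1,\qquad r_j=x_j-(1-q)x_{j-1},\qquad x_{j+1}=(1-h)\,\frac{x_j+r_j}{1+q}.$$

Let $E_j=hx_j^2+r_j^2$. Fix $j$ and put

$$w=\frac{x_j+r_j}{1+q},\qquad m=w-(1-q)x_j=\frac{r_j+q^2x_j}{1+q}.$$

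Then $x_{j+1}=(1-h)w$ and $r_{j+1}=m-hw$. The Cauchy–Schwarz inequality gives $m^2\le(r_j^2+q^3x_j^2)/(1+q)$. Using $q^2\le h\le1$,

$$\begin{aligned}
E_{j+1}&\le h(1-h)w^2+(m-hw)^2=h(w-m)^2+(1-h)m^2\\
&\le h(1-q)^2x_j^2+(1-q)(r_j^2+qhx_j^2)=(1-q)E_j.
\end{aligned}$$

Since $E_0=h+q^2\le2h$, we get $x_k^2\le2(1-q)^k\le\delta^2$. Finally, $M$ is self-adjoint for $\langle\cdot,\cdot\rangle$ with spectrum in $[\ell,L]$, so $\|P(M)\|\le\delta$. ∎
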